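# MOVING THE TWIST: A SHORT PROOF OF THE SPECTRALIZED WEISFEILER–LEMAN HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral information can strengthen Weisfeiler–Leman (WL) refinement. Anonymous (2027) made this precise by proving, for every $k\ge2$, that

$$k\text{-LWL}\prec\text{SI }k\text{-OWL}\prec k\text{-FWL}\prec\text{Spec }k\text{-FWL}\preceq(k+1)\text{-LWL}.$$

Their proof relies on homomorphism characterizations of WL variants, restricted tree decompositions, and oddomorphisms. We give a short, self-contained proof of the full theorem that uses none of these. The upper bounds follow from closure properties of stable colorings, and the three separations share one induction on Cai–Fürer–Immerman (CFI) graphs. The same tools answer two questions left open in that work: the last inequality is strict, and the whole hierarchy also holds for both Laplacians.

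## 1 INTRODUCTION

The expressiveness of a graph neural network is usually measured by a color refinement algorithm, such as folklore WL ($k$-FWL) or local WL ($k$-LWL; Morris et al., 2020). Eigenspace projections give a basis-independent way to add spectral information to these algorithms (Fürer, 2010; Zhang et al., 2024b). Gai et al. (2025) used them as pair labels to obtain SI $k$-OWL. Anonymous (2027) applied spectral filters to atomic types to obtain Spec $k$-FWL.

The main theorem of the latter paper, Theorem 4.7, orders these four families. Its proof takes about nineteen pages. It translates refinements into classes of homomorphism templates and then compares the classes. It also imports characterization and maximality theorems from Zhang et al. (2024a) and the oddomorphism theorem of Roberson (2022).

**Our contributions.** We prove the theorem by working with the colors directly. For the separations, we observe that twisting a CFI edge whose ends have degree at least three changes the eigenspace projections only above that edge. A twist can therefore be hidden from spectral labels in the same way as from adjacency. For the upper bounds, we observe that the functions of a stable color form an algebra closed under spectral filtering. The proof uses only elementary linear algebra and covers disconnected graphs. A separate short argument gives the two extensions in Theorem 4.4.

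## 2 RELATED WORKS

The only earlier proof we know is that of Anonymous (2027), and we keep several of its ideas. These are the witness over $K_{k+2}$ with its regularity argument, the operator form (1), the weighted clique count of their Lemma D.16, and the simulation of SI $k$-OWL in their Lemma D.17. Our graph $B_k$ is a variant of their $F_k$, and they too attach pendant pieces to raise degrees. Our Lemmas B.2–B.4 replace their template classes, decomposition obstructions, and oddomorphism compression.

We use the construction of Cai et al. (1992) in the form of Fürer (2001). Moving a twist away from a tuple is the standard cops-and-robber method (Dawar & Richerby, 2007; Zhang et al., 2024a). Lemma B.1 is due to Roberson (2022), and we include its short proof. The sign vectors in Lemma B.2 were used for complete base graphs by Anonymous (2027) and for cubic ones by Hordan et al. (2026).

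On connected graphs, local aggregation was shown to recover global aggregation by Zhang et al. (2023) for pairs, and by Morris et al. (2020) for an augmented $k$-LWL. We derive this from the Laplacian analogue of the polynomial of Hoffman (1963). Our use of function algebras is in the spirit of Grohe et al. (2022).

## 3 PRELIMINARIES

**Notations.** Graphs are finite, nonempty, simple, and unlabeled. We write $V$ for the vertex set, $A$ and $D$ for the adjacency and degree matrices, $J$ for the all-ones matrix, and $\circ$ for the entrywise product. The number of homomorphisms from $B$ to $G$ is $\hom(B,G)$. The graph operator $T$ is $A$, the Laplacian $L=D-A$, or the normalized Laplacian $\widetilde L$. Under either usual convention for isolated vertices,

$$T=\alpha(D)\pm\beta(D)A\beta(D)\tag{1}$$

for fixed scalar functions $\alpha,\beta$.

The tuple $\boldsymbol v^{i\leftarrow w}$ is $\boldsymbol v$ with $w$ in position $i$. A matrix $M$ acts on coordinate $i$ of a function $f:V^r\to\mathbb R$ by

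$$(M_if)(\boldsymbol v)=\sum_{w\in V}M(v_i,w)\,f(\boldsymbol v^{i\leftarrow w}).$$

Thus $(MM')_i=M_iM'_i$. For $j\ne i$, the operator $M_i$ sends the function $I(v_i,v_j)$ to $M(v_i,v_j)$.

**Spectral Invariants.** Let $\operatorname{spec}(T)$ be the set of eigenvalues of $T$. Let $P_\lambda$ be the orthogonal projector onto $\ker(T-\lambda I)$, and put

$$\mathcal P^T(u,v)=\{(\lambda,P_\lambda(u,v)):\lambda\in\operatorname{spec}(T)\}.$$

For continuous $g$, the filter $g(T_1,\dots,T_r)$ multiplies a tensor product of eigenvectors with eigenvalues $\lambda_1,\dots,\lambda_r$ by $g(\lambda_1,\dots,\lambda_r)$. Given two graphs, we can interpolate on the union of their spectra. Hence *each $P_\lambda$ is a polynomial in $T$, and each filter is a polynomial in $T_1,\dots,T_r$, with the same coefficients for both graphs.*

**Atomic Types.** The atomic type $\mathbf{atp}(\boldsymbol v)$ lists which entries of $\boldsymbol v\in V^r$ are equal and which are adjacent. Let $\Phi_\tau$ be the indicator of type $\tau$. The spectralized atomic type is

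$$\mathbf{Satp}(\boldsymbol v)=\Big(\operatorname{spec}(T),\ \big([g(T_1,\dots,T_r)\Phi_\tau](\boldsymbol v)\big)_{g,\tau}\Big).$$

**GNN Expressiveness.** A refinement gives each $\boldsymbol v\in V^k$ an initial color $\chi^{0}(\boldsymbol v)$. The color $\chi^{t+1}(\boldsymbol v)$ consists of $\chi^t(\boldsymbol v)$ and one or more multisets of *messages* sent by vertices $w$. Two graphs are distinguished if their color histograms differ in some round. We write $\mathcal A\preceq\mathcal B$ if $\mathcal B$ distinguishes every pair that $\mathcal A$ does, and $\mathcal A\prec\mathcal B$ if in addition the converse fails.

## 4 THE EXPRESSIVENESS HIERARCHY

### 4.1 Refinements and Main Theorem

**Definition 4.1.** Let $k\ge2$, and let $\rho$ be an isomorphism-invariant label of vertex pairs. We consider the following refinements.

| Refinement | $\chi^0(\boldsymbol v)$ | Multisets | Message from $w$ |
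|---|---|---|---|
| $k$-FWL | $\mathbf{atp}(\boldsymbol v)$ | one, over $w\in V$ | $(\chi^t(\boldsymbol v^{i\leftarrow w}))_{i\le k}$ |
| Spec $k$-FWL | $\mathbf{Satp}(\boldsymbol v)$ | one, over $w\in V$ | $\big((\chi^t(\boldsymbol v^{i\leftarrow w}))_{i\le k},\mathbf{Satp}(\boldsymbol v,w)\big)$ |
| $k$-LWL | $\mathbf{atp}(\boldsymbol v)$ | one per $i$, over $w\sim v_i$ | $\chi^t(\boldsymbol v^{i\leftarrow w})$ |
| $k$-OWL$[\rho]$ | $(\rho(v_i,v_j))_{i<j}$ | one per $i$, over $w\in V$ | $\big(\chi^t(\boldsymbol v^{i\leftarrow w}),\rho(v_i,w)\big)$ |

SI $k$-OWL is $k$-OWL$[\mathcal P^A]$. All these colors and messages are preserved by isomorphisms.

**Theorem 4.2** (Anonymous, 2027, Theorem 4.7). *For every $k\ge2$ and $T\in\{A,L,\widetilde L\}$,*

*(i) $k$-FWL $\prec$ Spec $k$-FWL $\preceq(k+1)$-LWL;*

*(ii) $k$-LWL $\prec$ SI $k$-OWL $\prec k$-FWL.*

The proof is in Appendices B.1–B.4.

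### 4.2 Separating Graphs

Each separation uses the untwisted and twisted CFI graphs of a base graph $B$. The weaker refinement misses the twist, and the stronger one detects it by computing $\hom(B,\cdot)$.

**Definition 4.3.** The graph $B_k$ has $k+1$ *hubs*. Every two hubs are joined by two paths of length two, whose inner vertices are called *midpoints*. The graph $B_k^\triangle$ is obtained by hanging a triangle, with two new vertices, on every midpoint. In $K_{k+2}$, every vertex is called a hub.

The homomorphism counts of these graphs are weighted clique sums,

$$\operatorname{cl}_{r+1}(M):=\sum_{\boldsymbol z\in V^{r+1}}\prod_{i<j}M(z_i,z_j)=\sum_{\boldsymbol v\in V^r}\Big(\prod_{i<j}M(v_i,v_j)\Big)\sum_{w\in V}M(v_r,w)\prod_{j<r}M(v_j,w).\tag{2}$$

Indeed, put $\Delta=I\circ A^3$. Fixing the images of the hubs and summing over the other vertices gives the second column below.

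| Base graph $B$ | $\hom(B,\cdot)$ | Misses the twist | Detects it |
|---|---|---|---|
| $K_{k+2}$ | $\operatorname{cl}_{k+2}(A)$ | $k$-FWL | Spec $k$-FWL |
| $B_k$ | $\operatorname{cl}_{k+1}(A^2\circ A^2)$ | $k$-LWL | SI $k$-OWL |
| $B_k^\triangle$ | $\operatorname{cl}_{k+1}\big((A\Delta A)\circ(A\Delta A)\big)$ | SI $k$-OWL | $k$-FWL |

### 4.3 Two Extensions

Both parts of the next theorem are posed as open problems in Anonymous (2027, Appendix A). They are proved in Appendix B.5 and are not needed for Theorem 4.2.

**Theorem 4.4.** *For every $k\ge2$ and $T\in\{A,L,\widetilde L\}$,*

*(i) Spec $k$-FWL $\prec(k+1)$-LWL;*

*(ii) $k$-LWL $\prec k$-OWL$[\mathcal P^T]\prec k$-FWL.*

## 5 CONCLUSION

The spectralized WL hierarchy can be proved without characterizing the homomorphism counts that any refinement determines. It suffices to know that stable colorings are closed under filtering and that the spectral effect of a CFI twist is local. These facts also make every step of the hierarchy strict, for all three operators.

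## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The arguments rely on no computer calculation and have not been machine-checked.

## REFERENCES

Anonymous. Spectralization: Generalizing spectral invariants for expressive graph learning. Under review at *ICLR*, 2027.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

Anuj Dawar and David Richerby. The power of counting logics on restricted classes of finite structures. In *CSL*, 2007.

Martin Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. In *ICALP*, 2001.

Martin Fürer. On the power of combinatorial and spectral invariants. *Linear Algebra and its Applications*, 432(9):2373–2380, 2010.

Jingchu Gai, Yiheng Du, Bohang Zhang, Haggai Maron, and Liwei Wang. Homomorphism expressivity of spectral invariant graph neural networks. In *ICLR*, 2025.

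Martin Grohe, Gaurav Rattan, and Tim Seppelt. Homomorphism tensors and linear equations. In *ICALP*, 2022.

Alan J. Hoffman. On the polynomial of a graph. *American Mathematical Monthly*, 70(1):30–36, 1963.

Snir Hordan, Nadav Dym, and Tim Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

Christopher Morris, Gaurav Rattan, and Petra Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In *NeurIPS*, 2020.

David E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

Bohang Zhang, Guhao Feng, Yiheng Du, Di He, and Liwei Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. In *ICML*, 2023.

Bohang Zhang, Jingchu Gai, Yiheng Du, Qiwei Ye, Di He, and Liwei Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. In *ICLR*, 2024a.

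Bohang Zhang, Lingxiao Zhao, and Haggai Maron. On the expressive power of spectral invariant graph neural networks. In *ICML*, 2024b.

## A LIMITATIONS AND DISCUSSIONS

Our separating graphs have size exponential in $k$, as do the original ones. We do not determine the homomorphism expressivity of Spec $k$-FWL, which Anonymous (2027) also leaves open.

## B PROOFS FOR SECTION 4

### B.1 Three Lemmas on CFI Graphs

Let $B$ be connected with minimum degree at least two, and let $E(u)$ be the set of edges at $u$. The *fiber* of $u$ is

$$F_u=\{(u,s):s\in\mathbb F_2^{E(u)}\text{ has even weight}\}.$$

The graph $X$ has vertex set $\bigcup_uF_u$. It joins $(u,s)$ to $(u',s')$ when $uu'\in E(B)$ and $s(uu')=s'(uu')$. For $e\in E(B)$, the twisted graph $X_e$ is defined in the same way, except that the two bits must differ when $uu'=e$.

In both graphs, a vertex is adjacent to exactly half of each neighboring fiber. So they have the same degree matrix, and it is constant on fibers.

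A tuple *avoids* $u$ if it has no entry in $F_u$. A pair *lies over* $uu'$ if it has one entry in $F_u$ and the other in $F_{u'}$. If edges $e,e'$ meet at $u$, the *flip at $u$* adds $\mathbf 1_e+\mathbf 1_{e'}$ to every vector in $F_u$. It is an isomorphism $X_e\to X_{e'}$ that permutes $F_u$ and fixes all other vertices.

**Lemma B.1** (Roberson, 2022). $\hom(B,X)>\hom(B,X_e)$.

*Proof.* A homomorphism from $B$ to either graph consists of a homomorphism $h:B\to B$ and vectors $s_u\in\mathbb F_2^{E(h(u))}$ solving a linear system. The system has one parity equation per vertex and one adjacency equation per edge. For fixed $h$, the two systems have the same left-hand sides, and the one for $X$ is homogeneous. It therefore has at least as many solutions. For $h=\mathrm{id}$ it has the zero solution, whereas the equations for $X_e$ sum to $0=1$. ∎

**Lemma B.2.** *If both ends of $e$ have degree at least three, then $X$ and $X_e$ have the same $\operatorname{spec}(T)$, and their projectors $P_\lambda$ agree on every pair not lying over $e$.*

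*Proof.* Let $e=uu'$. Let $a$ be the vector equal to $(-1)^{s(e)}$ on $F_u$ and zero elsewhere, and define $a'$ likewise on $F_{u'}$. Then

$$A_X=R+N,\qquad A_{X_e}=R-N,\qquad N=\tfrac12\big(aa'^\top+a'a^\top\big),$$

where $R$ equals $\frac12$ on pairs over $e$ and equals $A_X$ elsewhere.

Restricted to $F_u$, a row of $R$ depends on at most one bit $s(f)$, with $f\neq e$. Changing $s(e)$ together with a third bit preserves that row and negates $a$. Hence $Ra=0$, and likewise $Ra'=0$. Also, $a$ and $a'$ are eigenvectors of $D$.

By (1), the symmetric matrices $T_X$ and $T_{X_e}$ therefore preserve $W=\operatorname{span}(a,a')$ and agree on $W^\perp$. In the basis $a,a'$, their restrictions to $W$ are conjugate by $\operatorname{diag}(1,-1)$. These properties pass to polynomials in $T$, and so to $P_\lambda$. Thus $P_\lambda^X-P_\lambda^{X_e}$ is a combination of $aa'^\top$ and $a'a^\top$, which are supported on pairs over $e$. In particular the two projectors have equal traces, so the spectra agree. ∎

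**Lemma B.3.** *The graphs $X$ and $X_e$ are not distinguished by*

*(a) $k$-FWL, if $B=K_{k+2}$;*

*(b) $k$-OWL$[\mathbf{atp}]$, if $B=B_k$;*

*(c) $k$-OWL$[\mathcal P^T]$, if $B=B_k^\triangle$.*

*Proof.* If $e$ is incident with a hub, the pair labels used by the refinement agree in $X$ and $X_e$ on all pairs not over $e$. This is clear for atomic types. In case (c) it is Lemma B.2, since hubs have degree $2k$ and midpoints have degree four.

We prove by induction on $t$, for all $e$ and $\boldsymbol x$ at once, that

$$\chi^t_X(\boldsymbol x)=\chi^t_{X_e}(\boldsymbol x)\quad\text{whenever an end $b$ of $e$ is a hub avoided by }\boldsymbol x.\tag{3}$$

For $t=0$, no pair of entries of $\boldsymbol x$ lies over $e$. For the inductive step, every $w\notin F_b$ sends the same message in both graphs, because $(\boldsymbol x,w)$ still avoids $b$.

For the messages from $F_b$, we move the twist to another edge by flips at vertices avoided by $\boldsymbol x$. Such flips fix $\boldsymbol x$ and preserve $F_b$, so they do not change the multiset of these messages.

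*Case (a).* As there are $k+2$ hubs, $\boldsymbol x$ avoids some hub $c\ne b$. Flip at $b$ to move the twist to $bc$. For $w\in F_b$ the tuple $(\boldsymbol x,w)$ avoids $c$, so by induction $w$ sends the same message in $X_{bc}$ and $X$.

*Cases (b) and (c).* Consider the $i$th multiset. Each hub $c\ne b$ forms a triple with the two midpoints between $b$ and $c$. These $k$ triples are disjoint, so one of them is avoided by all $k-1$ entries $x_j$ with $j\ne i$. Let $c$ be its hub, and let $m$ be one of its midpoints that $x_i$ also avoids. Flip at $b$ and then at $m$ to move the twist to $mc$. For $w\in F_b$, the tuple $\boldsymbol x^{i\leftarrow w}$ avoids $c$, and the pair $(x_i,w)$ does not lie over $mc$. So $w$ sends the same message in $X_{mc}$ and $X$. This proves (3).

Finally, fix a block $F_{u_1}\times\dots\times F_{u_k}$ and an edge $e'$ at a hub outside $\{u_1,\dots,u_k\}$. By (3), $X$ and $X_{e'}$ have the same histogram on this block. Since $B$ is connected, flips give a fiber-preserving isomorphism $X_{e'}\to X_e$, so $X_e$ has that histogram too. Summing over blocks completes the proof. ∎

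### B.2 The Upper Bound by $(k+1)$-LWL

Suppose a refinement on $q$-tuples does not distinguish $G$ from $H$. Then they have the same order $n$. Run the refinement on $\Omega=V(G)^q\sqcup V(H)^q$ until the partition is stable, so that the color of a tuple determines its message multisets. Call a map on $\Omega$ *visible* if it is a function of this stable color. A visible map takes each value equally often on the two halves of $\Omega$. Operators $M_i$ act on each half through that graph's own matrix $M$.

**Lemma B.4.** *Let $q\ge2$, and suppose $q$-LWL does not distinguish $G$ from $H$. Then there is a unital algebra $\mathcal C$ of real functions on $\Omega$, under pointwise operations, such that*

*(a) $\mathcal C$ contains all $I(v_i,v_j)$ and $A(v_i,v_j)$;*

*(b) $\mathcal C$ is closed under all $A_i$ and $J_i$;*

*(c) every $f\in\mathcal C$ has the same sum on both halves.*

*Proof.* The visible real functions form an algebra that satisfies (a) and (c) and is closed under $A_i$. Since $L_if=(A_i1)f-A_if$, it is closed under $L_i$. It is therefore closed under $\Pi_i$, where $\Pi$ is the projector onto $\ker L$. Here $\Pi(u,w)=1/|C|$ if $u,w$ lie in a common component $C$, and $\Pi(u,w)=0$ otherwise. If $G$ and $H$ are connected, then $J=n\Pi$ and we are done.

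In general, let $\Omega^\circ$ be the set of tuples contained in a single component $C$. The visible function $\kappa(\boldsymbol v)=\prod_{j\ge2}\Pi(v_1,v_j)$ equals $|C|^{1-q}$ on $\Omega^\circ$ and zero elsewhere. So $\Omega^\circ$ is a union of color classes, and $|C|$ is visible on it. For a nonempty index set $S$, call $f$ *$S$-local* if

- it depends only on the entries $v_j$ with $j\in S$;
- it vanishes unless these entries lie in one component;
- it is visible on $\Omega^\circ$.

Let $\mathcal C$ be spanned by products of local functions. The constant $1$ is $\{i\}$-local, and the functions in (a) are $\{i,j\}$-local.

For (b), fix $i$ and a product of local functions. Factors whose index set omits $i$ can be pulled out of $A_i$ and $J_i$. The other factors share the index $i$, so they multiply to one $S$-local function $f$ with $i\in S$. Then $A_if$ is $S$-local, because moving along an edge does not change components. For $J_if$ there are two cases.

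- If $S\neq\{i\}$, then $J_if=|C|\,\Pi_if$ on $\Omega^\circ$, so $J_if$ is $(S\setminus\{i\})$-local.
- If $S=\{i\}$, then on each half $J_if$ is constant, equal to the sum of $\kappa f$ over that half. As $\kappa f$ is visible, the two constants agree.

For (c), the two sums of $f$ are the values of $J_1\cdots J_qf\in\mathcal C$ on the two halves. They agree because members of $\mathcal C$ are visible on $\Omega^\circ$, and every color class meets both halves. ∎

**Proposition B.5.** *Spec $k$-FWL $\preceq(k+1)$-LWL.*

*Proof.* Apply Lemma B.4 with $q=k+1$. Like any unital algebra of real functions on a finite set, $\mathcal C$ consists of all functions constant on the classes of some partition. Call a map with arbitrary values *measurable* if it is constant on these classes. By (c), such a map takes each value equally often on both halves.

The degree of $v_i$ is $A_i1$, which is measurable. By (1), $\mathcal C$ is then closed under each $T_i$, and hence under all filters. In particular $P_\lambda(v_1,v_2)$ is measurable. So $P_\lambda$ vanishes for $G$ exactly when it vanishes for $H$, and the two graphs have the same $\operatorname{spec}(T)$.

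For a list $\iota$ of distinct indices, let $\boldsymbol v_\iota$ be the corresponding subtuple. By (a), $\Phi_\tau(\boldsymbol v_\iota)$ is measurable. Filtering in the coordinates $\iota$ shows that $\mathbf{Satp}(\boldsymbol v_\iota)$ is measurable.

We claim that the Spec $k$-FWL color $\chi^t(\boldsymbol v_\iota)$ is measurable for every such list of length $k$. The case $t=0$ was just shown. For the inductive step, let $j$ be the index missing from $\iota$. The message $\mu(\boldsymbol v)$ that $v_j$ sends to $\boldsymbol v_\iota$ is measurable, since each of its entries is. The multiplicity with which $\boldsymbol v_\iota$ receives a given message $\mu_0$ is $J_j\mathbf 1[\mu=\mu_0]$, which is measurable by (b). This proves the claim.

Each $k$-tuple extends to exactly $n$ tuples of length $q$, so the histograms of $\chi^t$ agree. ∎

### B.3 The Upper Bound by $k$-FWL

**Proposition B.6.** *$k$-OWL$[\rho]\preceq k$-FWL for $\rho=\mathcal P^T$ and for $\rho=A\Delta A$.*

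*Proof.* Suppose $k$-FWL does not distinguish $G$ from $H$, and let $\chi$ be its stable coloring. Call a pair label $\rho$ visible if $\boldsymbol v\mapsto\rho(v_i,v_j)$ is visible for all $i\ne j$.

The matrices $I$ and $A$ are visible, and so are entrywise functions of visible matrices. Matrix products are visible too: in $\sum_wM(v_i,w)M'(w,v_j)$, the two factors are determined by $\chi(\boldsymbol v^{j\leftarrow w})$ and $\chi(\boldsymbol v^{i\leftarrow w})$, which belong to the same message. Hence $A\Delta A$, $D=I\circ A^2$, $T$, and all $P_\lambda$ are visible. As before, the spectra then agree, so $\mathcal P^T$ is visible.

For visible $\rho$, the initial colors of $k$-OWL$[\rho]$ are visible. Suppose its round-$t$ colors are visible. Then its $i$th message from $w$ is determined by $\chi(\boldsymbol v^{i\leftarrow w})$ and $\chi(\boldsymbol v^{j\leftarrow w})$, for any fixed $j\ne i$. So its round-$(t+1)$ colors are visible, and by induction all histograms agree. ∎

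### B.4 Proof of Theorem 4.2

*The inclusions.* The filter $g\equiv1$ recovers $\mathbf{atp}$ from $\mathbf{Satp}$. The label $\mathcal P^A(u,v)$ determines $A^m(u,v)=\sum_\lambda\lambda^mP_\lambda(u,v)$ for all $m\ge0$, and hence $\mathbf{atp}(u,v)$. The label $\mathbf{atp}(v_i,w)$ identifies the messages sent by neighbors of $v_i$. Discarding information in each round therefore gives

$$k\text{-FWL}\preceq\text{Spec }k\text{-FWL},\qquad k\text{-LWL}\preceq k\text{-OWL}[\mathbf{atp}]\preceq\text{SI }k\text{-OWL}.$$

Propositions B.5 and B.6 give the other two inclusions.

*The separations.* In each row of the table in Section 4.2, the weaker refinement fails to distinguish $X$ from $X_e$, by Lemma B.3. By Lemma B.1, it remains to show that the stronger one determines $\hom(B,\cdot)$ on these two graphs.

For $B=K_{k+2}$, both graphs are regular of the same positive degree, so $A$ is the same linear polynomial in $T$ for both. Let $\Phi$ be the indicator that a $(k+1)$-tuple is a clique. Then $\mathbf{Satp}(\boldsymbol z)$ contains $\Phi(\boldsymbol z)$ and $(A_1\Phi)(\boldsymbol z)$. The round-one histogram of Spec $k$-FWL determines the multiset of all $\mathbf{Satp}(\boldsymbol z)$, and hence

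$$\sum_{\boldsymbol z\in V^{k+1}}\Phi(\boldsymbol z)\,(A_1\Phi)(\boldsymbol z)=\hom(K_{k+2},\cdot).$$

For the other two rows, suppose $M(u,v)$ is a fixed function of $\rho(u,v)$. Then one round of $k$-OWL$[\rho]$ determines $\operatorname{cl}_{k+1}(M)$. Indeed, on the right of (2) with $r=k$, the bracket is read from $\chi^0(\boldsymbol v)$. The term indexed by $w$ is read from the message $(\chi^0(\boldsymbol v^{k\leftarrow w}),\rho(v_k,w))$.

Taking $\rho=\mathcal P^A$ shows that SI $k$-OWL determines $\hom(B_k,\cdot)$. Taking $\rho=A\Delta A$ and applying Proposition B.6 shows that $k$-FWL determines $\hom(B_k^\triangle,\cdot)$. ∎

### B.5 Proof of Theorem 4.4

**Part (i).** Form $B$ from $K_{k+2}$ by replacing each edge with a path of length three and hanging a triangle on each new vertex. The *star* $S_b$ of a hub $b$ consists of $b$ and its neighbors. The $k+2$ stars are disjoint, and any two are joined by an edge. Each has $k+2$ vertices, all of degree at least three in $B$.

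*Step 1: if $e$ is an edge of $S_b$, and $\boldsymbol x$ has length $r\le k+1$ and avoids $S_b$, then $\mathbf{Satp}(\boldsymbol x)$ agrees in $X$ and $X_e$.* The spectra agree by Lemma B.2. Each filter response is a linear combination, with common coefficients, of the sums

$$\sum_{\boldsymbol z\in F_{u_1}\times\dots\times F_{u_r}}\Phi_\tau(\boldsymbol z)\prod_{i\le r}P_{\lambda_i}(x_i,z_i).$$

Fix one such sum. Choose $c\in S_b\setminus\{u_1,\dots,u_r\}$ and an edge $e'$ of $S_b$ at $c$. The flip at $b$ shows that the sum is the same in $X_e$ and $X_{e'}$. Since $\boldsymbol x$ and $\boldsymbol z$ avoid $c$, each term is the same in $X_{e'}$ and $X$, by Lemma B.2.

*Step 2: Spec $k$-FWL misses the twist.* We show that $\chi_X^t(\boldsymbol x)=\chi_{X_e}^t(\boldsymbol x)$ whenever $e$ is an edge of a star $S_b$ avoided by $\boldsymbol x$. Step 1 gives the case $t=0$. To compare the messages from a fiber $F_u$, choose a star $S_c$ that is avoided by $\boldsymbol x$ and does not contain $u$. Flips within $S_b\cup S_c$ fix $\boldsymbol x$ and move the twist to an edge of $S_c$. Every $w\in F_u$ then sends the same message as in $X$, by induction and Step 1. The histograms now agree block by block, as in Lemma B.3.

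*Step 3: $(k+1)$-LWL detects the twist.* Otherwise, take $\mathcal C$ from Lemma B.4 for $X,X_e$ and $q=k+1$. It contains $\Delta(v_i,v_i)=J_j\big[I(v_i,v_j)A^3(v_i,v_j)\big]$, where $j\ne i$. So for $M=A\Delta A\Delta A$, it is closed under $M_i$ and contains $M(v_i,v_j)$. By (2), $\hom(B,\cdot)=\operatorname{cl}_{q+1}(M)$ is the sum over $V^q$ of

$$\Big(\prod_{i<j}M(v_i,v_j)\Big)\cdot M_q\Big[\prod_{j<q}M(v_j,v_q)\Big]\in\mathcal C.$$

Lemma B.4(c) now contradicts Lemma B.1.

**Part (ii).** Lemma B.3 and Proposition B.6 were proved for every $T$, so only two points in Appendix B.4 need checking. First, $\mathcal P^T(u,v)$ determines $I(u,v)$ and $T(u,v)$. It thus determines $\mathbf{atp}(u,v)$, since distinct vertices are adjacent exactly when $T(u,v)\ne0$.

Second, the CFI graphs over $B_k$ are bipartite, with constant degrees $d_1$ and $d_2$ on the two sides. Hence $(D-d_1I)(D-d_2I)=0$ and $DA+AD=(d_1+d_2)A$, so

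$$A^2=(L-d_1I)(L-d_2I)=d_1d_2\,(I-\widetilde L)^2.$$

On these two graphs, $A^2(u,v)$ is therefore the same function of $\mathcal P^T(u,v)$, and $k$-OWL$[\mathcal P^T]$ determines $\hom(B_k,\cdot)$. ∎
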